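\documentclass[]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title[The one-third law and learning rate schedules]
{The one-third law of softmax training and its optimality over all learning rate schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper we decide whether scheduling can beat the one-third law, that is, the decay $n^{-1/3}$ of the cross-entropy loss of a softmax layer trained online on $n$ hard labels. The law was derived in 2026 under an alignment ansatz and in an infinite-dimensional limit. We prove it for the actual iteration in finite dimension. We then show that no rule for choosing learning rates, batch sizes, weight decay and momentum bounded away from one improves the exponent along a single run, even if the rule is adaptive and the learning rates are unbounded. If $n$ is known in advance, on the other hand, one large step gives $(\log n)^2/n$. The proofs build on the facet-by-facet analysis which Kawasumi and Yoneda used for the indicator function of a ball.
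\end{abstract}

\maketitle

\section{Introduction}

Our aim is to find the best power law that stochastic gradient descent (SGD) can sustain for a softmax layer. Fix $d\ge2$ and $K\ge2$, and let $v_1,\dots,v_K\in\R^d$ be the vertices of a convex polytope $P$. The \emph{teacher} $V=(v_1,\dots,v_K)$ assigns the label $y=y(x)=j$ on the cell
\[
D_j:=\{x\in\R^d: v_j\cdot x>v_k\cdot x\ \text{ for all }k\ne j\}.
\]
That each $v_j$ is a vertex only means that each label occurs. The inputs have a continuous probability density $\varphi$ with
\[
\varphi(0)>0,\qquad \varphi(x)\le Ce^{-c|x|^2},
\]
and we write $\av{f}:=\int f\varphi\,dx$. For a \emph{student} $W=(w_1,\dots,w_K)$, put
\[
p_k:=\frac{e^{w_k\cdot x}}{\sum_ie^{w_i\cdot x}},\qquad \ell(W,x):=-\log p_y,\qquad E(W):=\av{\ell(W,\cdot)}.
\]
The function $\ell$ is convex in $W$, and its gradient $g=g(W,x)$ has rows $(p_k-\delta_{ky})x$. Without loss of generality $\sum_jw_j=\sum_jv_j=0$ and $|V|=1$, where matrices carry the Euclidean norm and inner product.

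Starting from a fixed $W^0$ and $M^0=0$, we train on fresh samples $x_{t,i}$ by
\begin{equation}\label{sgd}
M^{t+1}=\mu_tM^t-\eta_t\sum_{i=1}^{b_t}g(W^t,x_{t,i}),\qquad
W^{t+1}=(1-\omega_t)W^t+M^{t+1}.
\end{equation}
Here $\eta_t$ is the learning rate per sample, $b_t$ the batch size, $\mu_t$ the momentum and $\omega_t$ the weight decay. The student $W^t$ is in use until $n_t:=b_0+\dots+b_t$ samples have been drawn. By \emph{plain SGD} we mean $b_t=1$ and $\mu_t=\omega_t=0$, and then we write $x_t:=x_{t,1}$.

\begin{question}\label{question}
Does $E(W^t)$ decay like $n_t^{-1/3}$ when the learning rate is constant? If so, is there a schedule $(\eta_t,b_t,\mu_t,\omega_t)$ for which
\[
\lim_{t\to\infty}n_t^{1/3}E(W^t)=0\,?
\]
\end{question}

The question comes from recent work on neural scaling laws (for the older one-third law of the perceptron, see \cite{BR}). Liu, Liu, Pehlevan and Gore \cite{LLPG} proposed that a softmax learning a peaked distribution is an optimization bottleneck with the universal exponent $1/3$, and that this explains the scaling of language models. Their derivation is for gradient flow, under the ansatz that $W$ stays proportional to $V$. K\"uhn, Thelge and Rosenow \cite{KTR} included the gradient noise. They take standard Gaussian inputs, orthonormal teacher vectors and a permutation-symmetric ansatz, and let $d\to\infty$ first. For the resulting system of two ordinary differential equations, a boundary-layer expansion gives the exponent $1/3$ for both the loss and the classification error. They also show that polynomially decaying learning rates slow the loss down. Lee, Basil, Liu and Gore \cite{LBLG} argued, from experiments and an Ornstein--Uhlenbeck model, that $1/3$ remains the best exponent after tuning, also under schedules with a bounded peak rate. To our knowledge, neither half of Question \ref{question} has been settled for the iteration \eqref{sgd} itself.

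Our starting point is a paper on a different subject. Kawasumi and Yoneda \cite{KY} trained a deep ReLU network on the indicator function of a ball. Their network is a clipped minimum of affine functions, so its error splits into thin fronts, one along each facet of a polytope. A front of slope $\lambda$ costs about $1/\lambda$, and gradient descent reduces to $\lambda'=\lambda^{-2}$, that is, $\lambda\sim t^{1/3}$. The label $y(x)$ is likewise decided by an extremum of linear functions, and there is one front for each edge of $P$.

In \cite{KY} the directions of the fronts are fixed, while here every sample tilts them. An arbitrary schedule also has no asymptotic regime around which one could expand as in \cite{KTR}. We therefore estimate each front in terms of its own slope and tilt, uniformly over all students with small loss. The estimates show that small steps steepen the fronts too slowly, and that large steps tilt them too much.

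Section 2 treats constant learning rates, and Section 3 states the main theorem on general schedules. Section 4 proves it, and the appendix proves the accompanying propositions. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. Constants may depend on $V$ and $\varphi$; further dependence is indicated where it occurs. Indicator functions are denoted by $\chi$.

\section{The constant learning rate case}

We first introduce the fronts. For an edge $e=\{j,k\}$ of $P$ with $j<k$, let $v_e:=v_j-v_k$ and
\[
F_e:=\{x: v_j\cdot x=v_k\cdot x>v_i\cdot x\ \text{ for all }i\notin e\}.
\]
This wall between $D_j$ and $D_k$ is a nonempty open cone in $v_e^\perp$. For a pair that is not an edge, the same formula gives the empty set. We define the \emph{slope} $\lambda_e=\lambda_e(W)$ and the \emph{tilt} $u_e=u_e(W)$ by
\[
w_j-w_k=\lambda_ev_e+u_e,\qquad u_e\cdot v_e=0.
\]
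Let $S:=\{W:u_e=0\text{ for all }e\}$, and let $W=W^S+W^\perp$ be the corresponding orthogonal decomposition. By equivalence of norms, $|W^\perp|\asymp\max_e|u_e|$.

We call the teacher \emph{rigid} if $S=\R V$. For $W\in S$ the three slopes around a triangular face of $P$ are equal, and any two edges of $P$ are joined by a chain of two-dimensional faces. Hence $V$ is rigid if $P$ is a simplex, or a simplicial polytope of dimension at least three (this argument is classical; see \cite{Sh}). This covers binary classification, the teachers of \cite{KTR}, and all teachers in general position when $d\ge3$.

On the cone $\mathcal C:=\{Z\in S:\lambda_e(Z)>0\text{ for all }e\}$, define
\[
\mathcal A(Z):=\frac{\pi^2}{6}\sum_e\frac{1}{\lambda_e(Z)|v_e|}\int_{F_e}\varphi\,d\xi,
\]
where $d\xi$ is surface measure, and put $\mathcal A:=\infty$ elsewhere. This function is convex and blows up at the boundary of $\mathcal C$. Thus $\mathcal A(Z)+|Z|^2/6$ has a unique minimizer $Z^*\in\mathcal C$.

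\begin{proposition}\label{gd}
For every teacher, every $\eta>0$ and every $W^0$, the gradient descent $W^{t+1}=W^t-\eta\nabla E(W^t)$ satisfies
\[
(\eta t)^{-1/3}W^t\to Z^*,\qquad (\eta t)^{1/3}E(W^t)\to\mathcal A(Z^*).
\]
\end{proposition}

For a rigid teacher $Z^*=(3\mathcal A(V))^{1/3}V$, which justifies the ansatz of \cite{LLPG} for hard labels and large $t$. In general $Z^*$ plays the role that the maximum margin direction plays for a finite sample \cite{SHNGS}, and it need not be a multiple of $V$. For instance, if $P\subset\R^2$ is a rectangle and $\varphi$ is standard Gaussian, then the rows of $Z^*$ form a square, by symmetry.

Let $\err(W)$ be the probability that $w_y\cdot x\le\max_{k\ne y}w_k\cdot x$.

\begin{proposition}\label{constant}
Let the teacher be rigid. For every $\eta>0$ and every $W^0$, plain SGD with $\eta_t=\eta$ satisfies
\[
\EE E(W^T)\asymp\EE\err(W^T)\asymp T^{-1/3}\qquad(T\to\infty),
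\]
with constants depending also on $\eta$ and $W^0$. Moreover $E(W^T)=T^{-1/3+o(1)}$ almost surely.
\end{proposition}

So the first half of Question \ref{question} has a positive answer, with no smallness condition on the learning rate.

\section{The general schedule case}

Let $(\mathcal F_t)$ be a filtration such that the samples $x_{t,i}$ ($i\ge1$) are independent of $\mathcal F_t$ and measurable with respect to $\mathcal F_{t+1}$. Fix $\mu\in[0,1)$. We call a schedule \emph{admissible} if
\[
\eta_t\in[0,\infty),\qquad b_t\in\mathbb Z_{\ge1},\qquad \mu_t\in[0,\mu],\qquad \omega_t\in[0,1]
\]
are $\mathcal F_t$-measurable. Such a schedule may be random and unbounded, and it may use the whole past, the teacher and the density. It only may not look at the batch it is about to be applied to. We can now state the main theorem.

\begin{theorem}\label{main}
{\rm(i)} For every teacher there is $\epsilon=\epsilon(V,\varphi,\mu)>0$ such that, for every $W^0$ and every admissible schedule,
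\[
\limsup_{t\to\infty}n_t^{1/3}E(W^t)\ge\epsilon\quad\text{almost surely}.
\]

{\rm(ii)} For a rigid teacher there is $c=c(V,\varphi,W^0)>0$ with the following property. Run plain SGD with any deterministic $\eta_t\ge0$, and let $L_t:=\EE E(W^t)$. If $L_t\to0$, then
\[
\liminf_{T\to\infty}\ L_T\sum_{t<T}L_t^2\ge c.
\]
In particular, $\limsup_{T}T^{1/3}L_T\ge(c/3)^{1/3}$ for every such schedule.
\end{theorem}

The second half of Question \ref{question} therefore has a negative answer, both along almost every run and, in the setting of (ii), for the mean learning curve. It matters that a single run has to be good at all large times.

\begin{proposition}\label{horizon}
Consider plain SGD with a schedule that may depend on $T$, and fix $\eta>0$ and $W^0$, on which the constants below may depend.

{\rm(i)} For every teacher, $\EE E(W^T)\gtrsim T^{-1/3}$ uniformly over all schedules with $0\le\eta_t\le\eta$.

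{\rm(ii)} Let the teacher be rigid, $\eta_0=T/(\log T)^2$, and $\eta_t=\eta$ for $t\ge1$. Then, for almost every $x_0$ and with constants depending on $x_0$,
\[
\EE[E(W^T)\mid x_0]\asymp(\log T)^2/T\qquad(T\to\infty).
\]
\end{proposition}

Part (i) proves the observation of \cite{LBLG} on bounded peak rates in the case of plain SGD. The possibility of a steeper decay with an unbounded peak rate was also pointed out there. For worst-case convex Lipschitz problems, the cost of not knowing $T$ is logarithmic \cite{KS}. Here, on one fixed problem, it is a power of $T$.

\begin{remark}
Except in Proposition \ref{gd}, the law of $x$ enters only through \eqref{slab} and Lemma \ref{front} below. Both hold for the uniform measure on a sphere centered at the origin when $d\ge3$; in the proof of the lemma one replaces the ball $O_e$ by a spherical cap. Thus the normalized inputs of \cite{LBLG} are covered too. We make no claim about preconditioned methods such as Adam, about averaged iterates, or about trained features.
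\end{remark}

\section{Proof of the main theorem}

For a unit vector $n$, an exponent $m\ge0$, a function $\psi\ge0$ and $s>0$, the Gaussian bound on $\varphi$ gives
\begin{equation}\label{slab}
\av{(1+|x|)^m\psi(n\cdot x)}\lesssim_m\int_\R\psi,\qquad
\av{(1+|x|)^m\chi_{\{|n\cdot x|\le s(1+|x|)^2\}}}\lesssim_m s.
\end{equation}
The first bound is Fubini's theorem, and the second follows by summing over the shells $i\le|x|<i+1$. For $k\ne y$ we introduce the margins
\[
\Delta_k:=(v_y-v_k)\cdot x,\qquad \Delta:=\min_{k\ne y}\Delta_k,\qquad\beta_k:=(w_y-w_k)\cdot x,
\]
and we put
\[
q:=1-p_y,\qquad \gamma:=-g\cdot V=\sum_{k\ne y}p_k\Delta_k.
\]
As in Novikoff's analysis of the perceptron \cite{N}, $\gamma$ is nonnegative. We use the following elementary inequalities freely:
\begin{gather*}
p_k\le e^{-\beta_k},\qquad \frac1{1+e^{\beta_k}}\le q\le\ell,\qquad q\Delta\le\gamma\le|g|\le\sqrt2\,q|x|,\\
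\log(1+e^{-\beta_k})\le\ell\le\sum_{i\ne y}\log(1+e^{-\beta_i}).
\end{gather*}

A vertex of $P$ which does not maximize $v\mapsto v\cdot x$ has a neighbor with a larger value. Hence there is a path of edges from $v_k$ to $v_y$ along which $v\cdot x$ increases, and summing along it gives
\begin{equation}\label{path}
\Delta_k=\sum_{e\in\text{path}}|v_e\cdot x|,\qquad
\beta_k=\sum_{e\in\text{path}}\bigl(\lambda_e|v_e\cdot x|\pm u_e\cdot x\bigr).
\end{equation}
Applied to $Z\in S$, this shows $|(z_y-z_k)\cdot x|\lesssim|Z|\Delta_k$. Since $g\cdot Z=-\sum_kp_k(z_y-z_k)\cdot x$, we obtain
\begin{equation}\label{radial}
|g^S|\lesssim\gamma.
\end{equation}

All our lower bounds come from the next lemma. We write $\lambda^+:=\max\{\lambda,0\}$.

\begin{lemma}\label{front}
There are $c_*,r_*>0$ with the following property. For every edge $e$, every $W$ and every $s\in(0,r_*]$, there is a set $G$ with $\av{\chi_G}\gtrsim s$ on which $e=\{y,k\}$ for some $k$, and
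\[
\beta_k\le\lambda_e^+s-c_*|u_e|,\qquad \Delta\gtrsim s,\qquad |g^\perp|\asymp|g|\asymp q.
\]
\end{lemma}

\begin{proof}
Choose a closed $(d-1)$-dimensional ball $O_e\subset F_e\setminus\{0\}$ on which $\varphi>0$. Consider the points
\[
x^\pm=\xi\pm\sigma v_e/|v_e|^2,\qquad \xi\in O_e,\quad s/2<\sigma<s.
\]
If $r_*$ is small, then $\varphi(x^\pm)\gtrsim1$, the labels of $x^+$ and $x^-$ are the two elements of $e$, and $\Delta\gtrsim s$. The margin against the other element $k$ of $e$ is $\beta_k=\lambda_e\sigma\pm u_e\cdot\xi$. If $c_*$ is small, then $|u_e\cdot\xi|\ge c_*|u_e|$ on at least half of $O_e$, whatever the direction of $u_e$. For those $\xi$, put into $G$ the point whose sign makes $\pm u_e\cdot\xi\le0$. Finally, on $G$,
\[
|g^\perp|\gtrsim|u_e(g)|=(q+p_k)|\xi|\gtrsim q\gtrsim|g|.\qedhere
\]
\end{proof}

\begin{proposition}\label{estimates}
For every $W$,
\begin{equation}\label{lower}
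E(W)\gtrsim\frac{(1+|W^\perp|)^2}{1+|W|}.
\end{equation}
Moreover there are $\delta_*,c_0\in(0,1)$ such that the following hold whenever $E(W)\le\delta_*$. First,
\begin{equation}\label{drift}
\av\gamma\lesssim E(W)^2.
\end{equation}
Second, for $R\ge1$ let
\[
\Psi(R):=\av{\min\{1,Rq\}(1+|x|)^4},\qquad
A_R:=\bigl\{x:|g^\perp|\ge c_0\max\{|g|,1/R\}\bigr\}.
\]
Then
\begin{equation}\label{tail}
\av{\chi_{A_R}}\ge c_0\Psi(R).
\end{equation}
\end{proposition}

\begin{proof}
Let $h_e:=1+|u_e|$, and apply Lemma \ref{front} with $s=\min\{r_*,c_*h_e/(2\lambda_e^+)\}$. On $G$ we have $\beta_k\le c_*(1-|u_e|)/2$, and so $\ell\gtrsim h_e$. Therefore
\[
E(W)\gtrsim h_e\min\{1,h_e/\lambda_e^+\}\quad\text{for every }e.
\]
Since $h_e+\lambda_e^+\lesssim1+|W|$, this gives \eqref{lower}. If $\delta:=E(W)\le\delta_*$ and $\delta_*$ is small, the minimum cannot equal $1$, so
\begin{equation}\label{slope}
\lambda_e\gtrsim(1+|u_e|)^2/\delta\quad\text{for every }e.
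\end{equation}

Now put
\[
T_e:=\{x:\lambda_e|v_e\cdot x|<2|u_e||x|\},\qquad \Phi:=\sum_e|u_e||x|\chi_{T_e}.
\]
By \eqref{slab} and \eqref{slope}, $\av\Phi\lesssim\sum_e|u_e|^2/\lambda_e\lesssim\delta$. By \eqref{path} and \eqref{slope},
\begin{equation}\label{margin}
\beta_k\ge\frac12\sum_{e\in\text{path}}\lambda_e|v_e\cdot x|-\Phi\ge\frac{2c\Delta_k}{\delta}-\Phi.
\end{equation}
Separating the cases $\Phi\le c\Delta_k/\delta$ and $\Phi>c\Delta_k/\delta$, we find
\[
p_k\Delta_k\le\Delta_ke^{-c\Delta_k/\delta}+\delta\Phi/c.
\]
Both terms have average $\lesssim\delta^2$, which proves \eqref{drift}.

Outside $\bigcup_eT_e$, \eqref{margin} gives $q\le K\sum_e\exp(-\lambda_e|v_e\cdot x|/2)$. With $\Lambda:=1+\log R$, \eqref{slab} then yields
\[
\Psi(R)\lesssim\min\Bigl\{1,\max_e\frac{\Lambda+|u_e|}{\lambda_e}\Bigr\}.
\]
Apply Lemma \ref{front} to a maximizing edge, with $s=\min\{r_*,(\Lambda+c_*|u_e|)/\lambda_e\}\gtrsim\Psi(R)$. On $G$ we have $\beta_k\le\Lambda$, so $q\ge1/(4R)$. Thus $G\subset A_R$ if $c_0$ is small, and \eqref{tail} follows.
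\end{proof}

For rigid teachers the estimates are two-sided.

\begin{corollary}\label{rigid}
Let the teacher be rigid. Write $W=aV+U$ with $U=W^\perp$, and put $h:=1+|U|$ and $\rho:=h/(1+|W|)$. If $a$ is bounded below by a fixed constant, then for each $m>0$,
\[
E(W)\asymp h\rho,\quad \av{|g|^m}\lesssim_m\rho,\quad \av{\gamma^2}\lesssim\av\gamma\asymp\rho^2,\quad \err(W)\gtrsim\frac{|U|}{1+|W|}.
\]
Moreover,
\begin{equation}\label{kick}
|g^\perp|\asymp|g|\asymp1\ \text{ and }\ \gamma\gtrsim\rho\quad\text{on a set of probability }\gtrsim\rho.
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemma \ref{front} to an edge with $|u_e|\gtrsim|U|$. For small $c$, the choice $s=c\rho$ gives $\beta_k\le1$ on $G$, and hence \eqref{kick}. If $U\ne0$, the choice $s=c|U|/(1+|W|)$ gives $\beta_k<0$ on $G$. Together with \eqref{lower}, this proves the lower bounds.

The upper bounds are trivial if $a\le h$, because then $\rho\asymp1$. If $a>h$, then $\rho\asymp h/a$ and $\beta_k\ge a\Delta_k-2|U||x|$. Outside the slab $\{a\Delta_k\le4|U||x|\}$ we use $\beta_k\ge a\Delta_k/2$. Inside it we use $p_k\le1$, $\Delta_k\lesssim\rho|x|$ and $\beta_k\ge-2|U||x|$. Now \eqref{slab} gives $E(W)\lesssim h\rho$, $\av{|g|^m}\lesssim\rho$ and $\av{\gamma(1+|x|)}\lesssim\rho^2$. The last bound suffices, since $\gamma^2\lesssim\gamma|x|$.
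\end{proof}

We write $\EE_t$ and $\PP_t$ for conditioning on $\mathcal F_t$. We need the conditional Borel--Cantelli lemma in the following form (see \cite{F}): if $I_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then almost surely $\sum_tI_t$ and $\sum_t\EE_tI_t$ are both finite or both infinite.

\begin{proof}[Proof of Theorem \ref{main} {\rm(i)}]
We shall choose a large $L\ge1$ and then a small $\epsilon\le\delta_*$. Constants may depend on $\mu$, but not on $L$, $\epsilon$, $W^0$ or the schedule.

\emph{Step 1: good times.} At step $t$, let $g_i$ and $\gamma_i$ be the values of $g$ and $\gamma$ at $(W^t,x_{t,i})$. Put
\[
J_t:=\eta_t\sum_{i=1}^{b_t}\gamma_i,\quad B_t:=1+|W^0|+\sum_{s<t}J_s,\quad
\delta_t:=\epsilon n_t^{-1/3},\quad H_t:=\sqrt{\delta_tB_t}.
\]
The last three are $\mathcal F_t$-measurable. By \eqref{sgd} and \eqref{radial},
\[
|(M^{t+1})^S|\le\mu|(M^t)^S|+CJ_t,\qquad |(W^{t+1})^S|\le|(W^t)^S|+|(M^{t+1})^S|.
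\]
Hence $|(W^t)^S|\lesssim B_t$.

Call $t$ \emph{good} if $E(W^t)\le\delta_t$, and let $\Omega$ be the event that all large $t$ are good. We have to show $\PP(\Omega)=0$. At a good time, \eqref{lower} gives $h^2\lesssim\delta_t(h+B_t)$ for $h=1+|(W^t)^\perp|$. For small $\epsilon$ the first term is absorbed, and
\begin{equation}\label{good}
(1+|(W^t)^\perp|)^2\le C_0\delta_tB_t=C_0H_t^2\quad\text{at good times.}
\end{equation}
In particular $H_t\gtrsim1$ at good times. Let
\[
D:=|(W^{t+1})^\perp|,\qquad \Xi_t:=\{D^2>C_0\delta_tB_{t+1}\}.
\]
Since $\delta_{t+1}\le\delta_t$, the time $t+1$ is not good on $\Xi_t$. So only finitely many $\Xi_t$ occur on $\Omega$. A good time is called \emph{slow} if $\eta_t\le LH_t$, and \emph{fast} otherwise.

\emph{Step 2: fast steps tilt the fronts.} Let $t$ be fast, let $R_t:=\eta_t/(LH_t)>1$, and form $\Psi$ and $A_R$ with $W=W^t$. We claim that
\begin{equation}\label{crash}
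\PP_t(\Xi_t)\gtrsim\min\{1,b_t\Psi(R_t)\}.
\end{equation}
It is enough to bound from below the probability that
\begin{equation}\label{enough}
D\gtrsim LH_t\quad\text{and}\quad J_t\lesssim D^2.
\end{equation}
Indeed, \eqref{enough} gives $\delta_tB_{t+1}=H_t^2+\delta_tJ_t\lesssim(L^{-2}+\epsilon)D^2$, which implies $\Xi_t$ for large $L$ and small $\epsilon$. This is the only requirement on $L$. We condition on $\mathcal F_t$ and write $\eta=\eta_t$, $b=b_t$. By \eqref{sgd} there is a fixed matrix $Y$ such that
\[
D=\eta\Bigl|Y+\sum_{i=1}^bg_i^\perp\Bigr|,\qquad J_t\le\eta\sum_{i=1}^b|g_i|.
\]

Suppose first that $\nu:=b\Psi(1)\ge c_0/16$. We have $\av{|g|^m}\lesssim\Psi(1)$ for $1\le m\le4$. Also $\Psi(1)\lesssim\sqrt\epsilon$, by the Cauchy--Schwarz inequality and $q^2\le\ell$. So, by \eqref{tail}, the variance of $g^\perp$ satisfies
\[
\sigma^2:=\av{|g^\perp|^2}-\bigl|\av{g^\perp}\bigr|^2\ge c_0^3\Psi(1)-C\Psi(1)^2\gtrsim\Psi(1).
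\]
With $\bar Y:=Y+b\av{g^\perp}$, independence gives
\[
\EE_t(D/\eta)^2=|\bar Y|^2+b\sigma^2,\qquad
\EE_t(D/\eta)^4\lesssim|\bar Y|^4+b^2\sigma^4+\nu\lesssim\bigl(\EE_t(D/\eta)^2\bigr)^2,
\]
where we used $b\sigma^2\gtrsim\nu\gtrsim1$. By the Paley--Zygmund inequality, $D^2\gtrsim\eta^2\nu$ with probability at least some $c_1>0$. By Markov's inequality, $J_t\lesssim\eta\nu$ outside an event of probability $c_1/2$. Since $\eta>LH_t\gtrsim1$, \eqref{enough} holds with probability at least $c_1/2$.

Suppose next that $b\Psi(1)<c_0/16$. As $\Psi$ is continuous and nondecreasing, there is $R\in[1,R_t]$ with
\[
b\Psi(R)=\min\{c_0/16,\ b\Psi(R_t)\}.
\]
Call a group of samples \emph{quiet} if $\sum|g_i|\le c_0/(4R)$ over the group. We have
\begin{equation}\label{trunc}
\av{\min\{1,R|g|\}}\le2\Psi(R),
\end{equation}
so by Markov's inequality any fixed group of at most $b$ samples is quiet with probability at least $1/2$.

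If $|Y|\ge c_0/(2R)$, consider the event that the whole batch is quiet. On it $D\ge c_0\eta/(4R)\ge J_t$. If $|Y|<c_0/(2R)$, consider for each $i$ the event that $x_{t,i}\in A_R$ and the other $b-1$ samples are quiet. These events are disjoint, and by \eqref{tail} their union has probability at least $c_0b\Psi(R)/2$. On the $i$-th of them,
\[
D\ge\eta|g_i^\perp|/4\ge c_0\eta/(4R),\qquad J_t\le2\eta|g_i^\perp|/c_0.
\]
In both cases $D\gtrsim\eta/R_t=LH_t\gtrsim1$ and $J_t\lesssim D\lesssim D^2$. This is \eqref{enough}, and \eqref{crash} is proved.

At fast times put $I_t:=\min\{1,R_t\sum_i|g_i|\}$, and otherwise $I_t:=0$. By \eqref{trunc} and \eqref{crash}, $\EE_tI_t\lesssim\PP_t(\Xi_t)$. Two applications of the conditional Borel--Cantelli lemma show that $\sum_tI_t<\infty$ almost surely on $\Omega$. Since $J_t/\sqrt{B_t}\le L\sqrt{\delta_t}\,R_t\sum_i|g_i|$ at fast times, we conclude that
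\begin{equation}\label{fast}
\sum_{t\text{ fast}}\frac{J_t}{\sqrt{B_t}}<\infty\quad\text{almost surely on }\Omega.
\end{equation}

\emph{Step 3: slow steps do not steepen the fronts enough.} At a slow time, \eqref{drift} gives
\[
\EE_t\frac{J_t}{\sqrt{B_t}}\lesssim Lb_t\delta_t^{5/2}=L\epsilon^{5/2}b_tn_t^{-5/6}.
\]
Let $X_n$ be the sum of $J_t/\sqrt{B_t}$ over the slow times with $n_t\le n$, and let $X:=\liminf_nn^{-1/6}X_n$. We have
\[
\sum_{t:\,n_t\le n}b_tn_t^{-5/6}\le\sum_{i=1}^ni^{-5/6}\le6n^{1/6},
\]
and finitely many times do not affect $X$. So Fatou's lemma gives $\EE_sX\lesssim L\epsilon^{5/2}$ for every $s$.

On $\Omega$, let $t$ be the first time with $n_t>n$. It is good when $n$ is large. Using \eqref{good}, the inequality $\sqrt{B_{s+1}}-\sqrt{B_s}\le J_s/\sqrt{B_s}$ and \eqref{fast}, we get
\[
(C_0\epsilon)^{-1/2}n^{1/6}\le\sqrt{B_t}\le X_n+O(1)\qquad(n\to\infty).
\]
Thus $X\ge(C_0\epsilon)^{-1/2}$ almost surely on $\Omega$, and $\PP_s(\Omega)\lesssim L\epsilon^3$ for every $s$. Choose $\epsilon$ so small that $\PP_s(\Omega)\le1/2$. By L\'evy's zero-one law $\PP_s(\Omega)\to\chi_\Omega$ almost surely, so $\PP(\Omega)=0$.
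\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(ii)}]
Write $W^t=a_tV+U^t$. Since $a_{t+1}=a_t+\eta_t\gamma\ge a_t$, Corollary \ref{rigid} applies at all times, with constants depending on $W^0$. Put
\[
N=N_T:=1+\max_{t<T}\eta_t+\Bigl(\sum_{t<T}\eta_tL_t\Bigr)^{1/2}.
\]
We have $(a_t-a_0)\av\gamma\lesssim(1+|W^t|)\rho^2\lesssim E(W^t)$ and $\av{\gamma^2}\lesssim\av\gamma$. Hence, for $t<T$,
\[
\EE_t(a_{t+1}-a_0)^2-(a_t-a_0)^2\lesssim\eta_tE(W^t)+N\,\EE_t(a_{t+1}-a_t).
\]
Summation gives $\EE(a_T-a_0)^2\lesssim N^2+N\EE(a_T-a_0)$, and so $\EE(a_T-a_0)\lesssim N$. By \eqref{lower} we have $|U|\lesssim1+|a|+E(W)$, which gives $\EE|W^t|\lesssim N+L_t$ for $t\le T$. By \eqref{lower} and Jensen's inequality, $L_T\gtrsim1/(1+\EE|W^T|)$. As $L_t\to0$, it follows that $N_T\to\infty$, and for large $T$,
\begin{equation}\label{size}
\max_{t\le T}\EE|W^t|\lesssim N,\qquad L_T\gtrsim1/N.
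\end{equation}

By \eqref{size}, Markov's inequality and \eqref{kick}, for each $t<T$ there is an event $Q_t$ with $\PP(Q_t)\gtrsim1/N$ on which
\[
|W^t|+|W^{t+1}|\lesssim N,\qquad |U^{t+1}-U^t|\gtrsim\eta_t.
\]
We use these events twice. First, \eqref{lower} gives $L_t+L_{t+1}\gtrsim\eta_t^2/N^2$. Since $L_t\to0$ and $N_T\to\infty$, we get $\max_{t<T}\eta_t=o(N)$. Therefore $N^2\lesssim\sum_{t<T}\eta_tL_t$ for large $T$.

Second, consider $f(U):=N\sqrt{N^2+|U|^2}$. It is convex, $|\nabla f(U)|\le|U|$, and its Hessian is $\gtrsim1$ where $|U|\lesssim N$. Thus
\[
f(U^{t+1})\ge f(U^t)-\eta_t|U^t||g(W^t,x_t)|+c\eta_t^2\chi_{Q_t}.
\]
Here $|U^t|\av{|g|}\lesssim h\rho\lesssim E(W^t)$. Taking expectations and summing, we find
\[
\frac1N\sum_{t<T}\eta_t^2\lesssim\EE f(U^T)+\sum_{t<T}\eta_tL_t\lesssim N^2.
\]
Finally, by the Cauchy--Schwarz inequality,
\[
N^4\lesssim\Bigl(\sum_{t<T}\eta_tL_t\Bigr)^2\lesssim N^3\sum_{t<T}L_t^2.
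\]
Together with \eqref{size}, this gives $L_T\sum_{t<T}L_t^2\gtrsim1$. For the last assertion, note that $L_t\le\epsilon t^{-1/3}$ for all large $t$ implies $L_T\sum_{t<T}L_t^2\le3\epsilon^3+o(1)$.
\end{proof}

\appendix

\section{}

We prove Propositions \ref{gd}, \ref{constant} and \ref{horizon}. Constants may now depend on $\eta$ and $W^0$.

We begin with a bound on the norm. The comparison with a multiple of a separator follows \cite{JT}, and absorbing $|g|^2$ into $\gamma$ adapts a device of \cite{WBTY} to data without a margin. For $s\ge1$, convexity and $\gamma\ge q\Delta$ give
\[
-g\cdot W\le\ell(sV,x)-\ell(W,x)+s\gamma,\qquad |g|^2\le2|x|^2\chi_{\{s\Delta\le|x|^2\}}+2s\gamma.
\]
Hence $W'=W-\eta'g$ with $0\le\eta'\le\eta$ satisfies
\begin{equation}\label{onestep}
|W'|^2+2\eta'\ell(W,x)\le|W|^2+\zeta_s(x)+2(1+\eta)s\,(W'-W)\cdot V,
\end{equation}
where $\zeta_s:=2\eta\ell(sV,x)+2\eta^2|x|^2\chi_{\{s\Delta\le|x|^2\}}$. We have $\zeta_s\lesssim1+|x|^2$, and $\av{\zeta_s}\lesssim1/s$ by \eqref{slab}. The last term of \eqref{onestep} telescopes. So plain SGD with $\eta_t\le\eta$ obeys
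\begin{equation}\label{norm}
\max_{t\le T}|W^t|^2\lesssim|W^0|^2+s^2+\sum_{t<T}\zeta_s(x_t).
\end{equation}
With $s=T^{1/3}$ we get $\EE|W^T|\lesssim T^{1/3}$. By \eqref{lower} and Jensen's inequality, this proves Proposition \ref{horizon} (i).

\begin{proof}[Proof of Proposition \ref{constant} and Proposition \ref{horizon} {\rm(ii)}]
Write $W^t=a_tV+U^t$ and $h=1+|U^t|$. In the first case let $N:=T^{1/3}$. In the second case let $N:=T/(\log T)^2$, condition on $x_0$, and start from $t=1$. Then $|W^1|\lesssim N$ and $a_1=a_0+N\gamma(W^0,x_0)\gtrsim N$ for large $T$, because $\gamma>0$ almost everywhere.

Use \eqref{norm} with $s=N$. The sum there has mean $\lesssim T/N\le N^2$ and centered $2m$-th moment $\lesssim_mT^m$. Hence $\EE|W^T|^2\lesssim N^2$. Moreover, if $\tau$ is the first time with $|W^t|>C_1N$ and $C_1$ is large, then $\PP(\tau\le T)\lesssim_mT^{-m/3}$ for every integer $m\ge1$. Let $t_0:=\lfloor T/2\rfloor$ and
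\[
\Omega_t:=\{\tau>t,\ a_{t_0}\ge c_2N\}\qquad(t_0\le t\le T).
\]
If $c_2$ is small, $\PP(\Omega_T^c)$ decays faster than every power of $T$. In the second case this follows from the monotonicity of $a_t$. In the first case, by \eqref{kick}, each step before $\tau$ increases $a_t$ by $\gtrsim1/N$ with conditional probability $\gtrsim1/N$. By Azuma's inequality, outside an event of probability $e^{-cT/N^2}$, either $\tau\le t_0$ or $\gtrsim T/N$ such increases occur before $t_0$. They add up to $\gtrsim T/N^2=N$.

On $\Omega_t$ we have $a_t\asymp|W^t|\asymp N$. Let $X:=\eta g(W^t,x_t)^\perp$, so that $U^{t+1}=U^t-X$. Convexity and Corollary \ref{rigid} give
\[
U^t\cdot\EE_tX\ge\eta\bigl(E(W^t)-E(a_tV)\bigr)\ge\frac{ch^2-C}{N},\qquad \EE_t|X|^r\lesssim_r\frac hN\quad(r>0).
\]
We insert these bounds into
\[
|U-X|^{2m}\le|U|^{2m}-2m|U|^{2m-2}U\cdot X+C_m\bigl(|U|^{2m-2}|X|^2+|X|^{2m}\bigr)
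\]
and obtain $\EE_t|U^{t+1}|^{2m}\le(1-c/N)|U^t|^{2m}+C/N$ on $\Omega_t$, with constants depending on $m$. The events $\Omega_t$ decrease and $T/N\ge(\log T)^2$. Therefore
\begin{equation}\label{moments}
\EE\bigl[|U^t|^{2m}\chi_{\Omega_t}\bigr]\lesssim_m1+N^{2m}e^{-cT/(4N)}\lesssim_m1\qquad(3T/4\le t\le T).
\end{equation}
On $\Omega_T$ we have $E(W^T)\asymp h^2/N$. The complement contributes a negligible amount, since $E(W)\lesssim1+|W|$ and $\EE|W^T|^2\lesssim N^2$. Thus $\EE E(W^T)\asymp1/N$. The almost sure assertion follows from \eqref{moments} and the Borel--Cantelli lemma.

It remains to treat the classification error. The upper bound follows from $\err\le E/\log2$. For the lower bound let $\psi(U):=\min\{1,|U|\}$ and $f_t:=\EE\psi(U^t)$. By subadditivity,
\[
\psi(U-X)\ge|\psi(U)-\psi(X)|\ge\psi(U)+\psi(X)-2\sqrt{\psi(U)|X|}.
\]
On $\Omega_t$ we have $\EE_t\psi(X)\gtrsim1/N$ by \eqref{kick}, and $\EE_t|X|^{1/2}\lesssim h/N$. So \eqref{moments} and the Cauchy--Schwarz inequality give, for $3T/4\le t<T$,
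\[
f_{t+1}\ge f_t+\frac{c-C\sqrt{f_t}}{N}\ge\Bigl(1-\frac{C'}N\Bigr)f_t+\frac{c}{2N}.
\]
Hence $f_T\gtrsim1$, and Corollary \ref{rigid} gives $\EE\err(W^T)\gtrsim1/N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gd}]
We first identify the limit of the rescaled loss. The constant $\pi^2/6$ arises as in \cite{KTR}, from $\int_0^\infty\log(1+e^{-\sigma})\,d\sigma=\pi^2/12$. We claim that
\begin{equation}\label{gamma}
\limsup_{r\to\infty}rE(rZ)\le\mathcal A(Z),\qquad
\liminf_{r\to\infty,\ Y\to Z}rE(rY)\ge\mathcal A(Z).
\end{equation}

For the first inequality let $Z\in\mathcal C$. On $D_j$ we have $(z_j-z_k)\cdot x\ge\lambda\Delta_k$, where $\lambda=\lambda_e(Z)$ if $e=\{j,k\}$ is an edge, and $\lambda=\min_e\lambda_e(Z)$ otherwise, by \eqref{path}. Rescale the variable normal to the hyperplane $(v_j-v_k)^\perp$ by $r$. The reverse Fatou lemma, justified by the Gaussian bound, gives
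\[
\limsup_{r\to\infty}r\int_{D_j}\log(1+e^{-r\lambda\Delta_k})\varphi\,dx
\le\frac{\pi^2}{12\lambda|v_j-v_k|}\int_{\overline{D_j}\cap(v_j-v_k)^\perp}\varphi\,d\xi.
\]
No three vertices are collinear. So, up to a null set, the last domain is $F_e$ for an edge and empty otherwise. Summing over ordered pairs proves the first inequality.

For the second, take a sequence $r\to\infty$, $Y\to Z$ along which $rE(rY)$ is bounded. By \eqref{slope}, $\lambda_e(Y)\gtrsim(1+r|u_e(Y)|)^2$, and so $Z\in\mathcal C$. Consider the points $\xi\pm\sigma v_e/(r|v_e|)$, with $\xi$ in a compact subset of $F_e$ and $\sigma>0$ bounded. For large $r$ their labels are the two elements of $e$, and the sets belonging to different edges are disjoint. The two margins are $\lambda_e(Y)|v_e|\sigma\pm ru_e(Y)\cdot\xi$. By convexity the two losses add up to at least $2\log(1+e^{-\lambda_e(Y)|v_e|\sigma})$. We integrate, use the continuity of $\varphi$, and exhaust $F_e\times(0,\infty)$. This proves \eqref{gamma}.

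Next, average \eqref{onestep} over $x$ and use $|\av{W'}|^2\le\av{|W'|^2}$. Summing with $s=T^{1/3}$, we obtain
\[
|W^T|^2+\sum_{t<T}E(W^t)\lesssim T^{2/3}.
\]
In particular $\liminf_tE(W^t)=0$. The Hessian of $\ell$ is the form $Z\mapsto\operatorname{Var}_{k\sim p}(z_k\cdot x)\le2q|x|^2|Z|^2$. Therefore
\[
|\nabla E|+\|\nabla^2E\|\lesssim\min\{1,E^{1/2}\}.
\]
Once $E(W^t)$ is small enough, the Hessian is at most $1/\eta$ on the segment from $W^t$ to $W^{t+1}$, and then $E(W^{t+1})\le E(W^t)-\frac\eta2|\nabla E(W^t)|^2$. So $E(W^t)$ is eventually nonincreasing and $\sum_t|\nabla E(W^t)|^2<\infty$.

For $t\ge1$ let $r_t:=(\eta t)^{1/3}$ and $Y^t:=W^t/r_t$, which is bounded. Put
\[
d_t:=|W^t-r_tZ^*|^2,\qquad
\theta_t:=r_tE(r_tY^t)-r_tE(r_tZ^*)+\tfrac13Z^*\cdot(Y^t-Z^*).
\]
Expanding the square, and using the convexity of $E$ and $r_{t+1}-r_t=\eta/(3r_t^2)+O(t^{-5/3})$, we find
\[
d_{t+1}\le d_t-\frac{2\eta\theta_t}{r_t}+O\bigl(|\nabla E(W^t)|^2+t^{-4/3}\bigr).
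\]
The optimality condition for $Z^*$ reads $\mathcal A(Y)-\mathcal A(Z^*)+\frac13Z^*\cdot(Y-Z^*)\ge0$ for all $Y$. By \eqref{gamma} and compactness, $\liminf_t\theta_t\ge0$. Summation now gives
\[
d_T+\sum_{1\le t<T}|\theta_t|/r_t=o(T^{2/3}).
\]
Thus $Y^t\to Z^*$, and $\liminf_tr_tE(W^t)\ge\mathcal A(Z^*)$ by \eqref{gamma}. Moreover, for fixed $\epsilon\in(0,1)$, the interval $[(1-\epsilon)T,T]$ contains a time $t$ with $\theta_t=o(1)$, so that $r_tE(W^t)\le\mathcal A(Z^*)+o(1)$. By monotonicity of the loss,
\[
\limsup_{T\to\infty}r_TE(W^T)\le(1-\epsilon)^{-1/3}\mathcal A(Z^*).
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} M. Biehl and P. Riegler, \emph{On-line learning with a perceptron}, Europhys. Lett. \textbf{28} (1994), 525--530.

\bibitem{F} D. Freedman, \emph{Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product}, Ann. Probab. \textbf{1} (1973), 910--925.

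\bibitem{JT} Z. Ji and M. Telgarsky, \emph{Risk and parameter convergence of logistic regression}, arXiv:1803.07300.

\bibitem{KY} R. Kawasumi and T. Yoneda, \emph{Pointwise convergence of Fourier series and deep neural network for the indicator function of $d$-dimensional ball}, arXiv preprint (2023).

\bibitem{KS} G. Kornowski and O. Shamir, \emph{Gradient descent's last iterate is often (slightly) suboptimal}, arXiv:2604.13870.

\bibitem{KTR} M. K\"uhn, Y. Thelge and B. Rosenow, \emph{A boundary-layer mechanism for one-third scaling in online softmax classification}, arXiv:2605.22341.

\bibitem{LBLG} H. Lee, M. Basil, Y. Liu and J. Gore, \emph{Optimizer-dependent training dynamics converge to the same one-third optimal data scaling}, arXiv:2609.37745.

\bibitem{LLPG} Y. Liu, Z. Liu, C. Pehlevan and J. Gore, \emph{Universal one-third time scaling in learning peaked distributions}, International Conference on Machine Learning (2026), arXiv:2602.03685.

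\bibitem{N} A. B. J. Novikoff, \emph{On convergence proofs on perceptrons}, Proc. Symposium on the Mathematical Theory of Automata \textbf{12} (1962), 615--622.

\bibitem{Sh} G. C. Shephard, \emph{Decomposable convex polyhedra}, Mathematika \textbf{10} (1963), 89--95.

\bibitem{SHNGS} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, \emph{The implicit bias of gradient descent on separable data}, J. Mach. Learn. Res. \textbf{19} (2018), no. 70, 1--57.

\bibitem{WBTY} J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu, \emph{Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency}, Conference on Learning Theory (2024).

\end{thebibliography}

\end{document}
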